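# How Many Unconstrained Nodes Does a Randomized Shortest Path Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the constrained randomized shortest-paths model, a walker may choose its transition probabilities, at an entropic price, only on a subset of the nodes. This work treats that subset as a resource and determines what $k$ nodes can achieve. First, it shows that, on any directed graph, a policy acting weakly on all nodes can be replaced by one acting on an independently sampled set of nodes. Second, it determines the worst-case free energy at temperature $T$, over undirected graphs with $n$ nodes, at most $m$ edges and unit costs, when $k$ unconstrained nodes are placed optimally. Up to absolute constants, it equals

$$\min\Big\{\,mn,\ \ \frac{n^3}{k^2}+n\Big(\frac{nT}{k}\Big)^{2/3},\ \ \frac{mn}{k}+n\Big(\frac{mT}{k}\Big)^{1/2}\Big\}.$$

In particular, $k$ well-placed signposts divide the classical cubic bound on hitting times by $k^2$. One linear system and independent coin tosses suffice to place them. Finally, if the same $k\le\sqrt n$ nodes must serve every goal, the worst-case hitting time is of order $n^3/k$ instead.

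## 1 Introduction

### 1.1 General introduction

Lebichot, Guex, Kivimäki and Saerens [1] extended the **randomized shortest-paths** (RSP) framework by dividing the nodes of a graph into two classes. On **constrained** nodes, the walker follows a reference random walk. On **unconstrained** nodes, it may deviate from that walk, paying the relative entropy of the deviation times a temperature $T$. The minimal total price for reaching a goal node is the **free energy**.

In [1] the division is given, and the task is to compute the optimal policy. Here we ask what the division is worth. *If only $k$ nodes may be left unconstrained, and we are free to choose them, how large can the free energy remain?*

For $k=0$ and unit costs, this is the classical question of the maximal hitting time. The answer is at most $2mn$ [2], and the maximum over all $n$-node graphs is $(4/27+o(1))n^3$ [3]. When all nodes are unconstrained, the model is the standard RSP and the quantity is the directed free energy distance [4]. We give the order of magnitude for every $k$ in between and every temperature.

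### 1.2 Why consider a small set of unconstrained nodes?

In many networks, control has to be installed. A signpost, a routing table or a programmable switch is paid for once, however often it is used. The relative entropy measures the price of using a device, while $k$ counts the devices.

The two resources behave differently, because an entropic policy typically acts a little on every node. Strong control on a few nodes generally destroys reversibility, and can be harmful: forcing the walker along a shortest path at some nodes can increase a hitting time exponentially [5].

### 1.3 Relation to other controlled random walks

In the $\varepsilon$-biased walk of Azar et al. [6], a controller chooses the next step with probability $\varepsilon$, at whatever node the walker stands. Its hitting and cover times are studied in [7], and its cover times more recently in [8, 9]. In the choice random walk, the controller picks one of two random neighbours at each step, and hitting times are below $\min\{3m,n^2\}$ [10]. In these models all nodes are controlled.

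Advice attached permanently to nodes is considered in [5] and, for search on trees, in [11]. There its location is adversarial or random. We know of no earlier worst-case bound for an optimally chosen set of $k$ nodes.

Several ingredients have predecessors. Kalikow [12] represents the averaged Green function of a walk in a random environment by an auxiliary Markov chain. Section 3 goes in the opposite direction, from a chain to a random environment. Pemantle and Volkov [13] compare frozen and resampled fields of traps. The matrix used in Section 4 is a grounded version of the regularized Laplacian of [14], and our extremal graphs are chains of the lollipops of [3]. Appendix D uses a level-set estimate of resistance in the manner of [15].

### 1.4 Contributions and organization of the paper

The contributions are as follows:

- A sampling theorem, valid for directed graphs and arbitrary non-negative costs, concentrates a policy on a random set of nodes (Theorem 1).
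- The worst-case free energy is determined as a joint function of $n$, $m$, $k$ and $T$, with no logarithmic loss (Theorem 3).
- A simple algorithm attains this bound (Algorithm 1).
- Choosing $k\le\sqrt n$ nodes without knowing the goal is shown to cost a factor of order $k$ in the worst case (Theorem 6).

Section 2 recalls the model. Section 3 presents the sampling theorem, and Section 4 applies it to undirected graphs. Section 5 deals with sets serving all goals, and Section 6 concludes. The longer proofs are in the appendices.

## 2 The constrained randomized shortest-paths framework

### 2.1 Background and notation

Let $G$ be a finite strongly connected directed graph with node set $\mathcal V$, costs $c_{ij}\ge0$ and **goal node** $t$. The **reference probabilities** $p_{ij}$ are positive exactly on the edges.

A **policy** $q$ assigns to each $i\ne t$ a distribution $q_i$ on its successors, in such a way that $t$ is reached almost surely from every node. Let $\mathbf Q$ be its transition matrix restricted to $\mathcal V\setminus\{t\}$, and put $\mathbf N^q=(\mathbf I-\mathbf Q)^{-1}$. Then $N^q_{si}$ is the expected number of visits to $i$ starting from $s$, and $N^q_{si}\le N^q_{ii}$.

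For a distribution $x$ on the successors of $i$, write

$$c_i(x)=\sum_j x_jc_{ij},\qquad \mathrm{KL}(x\|p_i)=\sum_jx_j\log\frac{x_j}{p_{ij}},\qquad \chi^2(x\|p_i)=\sum_j\frac{(x_j-p_{ij})^2}{p_{ij}}.$$

Recall that $\mathrm{KL}\le\chi^2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

### 2.2 The constrained free energy

Given a set $\mathcal U$ of unconstrained nodes and $T\ge0$, the **free energy** from $s$ is

$$\phi^{\mathcal U}_s(T)=\inf_q\ \sum_{i\ne t}N^q_{si}\,\big[c_i(q_i)+T\,\mathrm{KL}(q_i\|p_i)\big].\tag{1}$$

The infimum is over policies with $q_i=p_i$ for all $i\notin\mathcal U$, and $\phi^{\mathcal U}_t=0$. This is the edge-level form of the objective of [1]. It is non-increasing in $\mathcal U$ and non-decreasing in $T$.

From Section 4 on, $G$ is a connected simple undirected graph with $n$ nodes and degrees $d_i$. All costs equal $1$, and $p_{ij}=1/d_i$ for $j\sim i$. Then $\phi^\emptyset_s$ is the ordinary hitting time.

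At $T=0$, the quantity $\phi_s=\phi_s^{\mathcal U}(0)$ is the optimal hitting time. It satisfies the Bellman equations [16]: for $i\neq t$,

$$\phi_i=1+\min_{j\sim i}\phi_j\quad(i\in\mathcal U),\qquad \phi_i=1+\frac1{d_i}\sum_{j\sim i}\phi_j\quad(i\notin\mathcal U).\tag{2}$$

## 3 Concentrating a policy on a random set of nodes

Let $q$ be a policy with the same support as $p$. We define its **spread** on node $i$ as

$$h_i=\log\max_j\frac{q_{ij}}{p_{ij}}-\log\min_j\frac{q_{ij}}{p_{ij}},$$

where $j$ runs over the successors of $i$. This is Hilbert's projective distance between $q_i$ and $p_i$.

When $h_i$ is small, $q_i$ can be realized by tossing a coin at each visit and using a stronger distribution on rare occasions. The next theorem says that the coin may instead be tossed once and for all.

**Theorem 1.** *Let $q$ be as above and let $0<\eta\le1$. Put each node $i\ne t$ in $\mathcal U$ independently, with a probability*

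$$\rho_i\ \ge\ 1-(1-\eta)e^{-h_i};$$

*for instance, $\rho_i=\min\{1,\eta+h_i\}$. Let $\gamma_i=c_i(q_i)+(T/\eta)\,\chi^2(q_i\|p_i)$. Then*

$$\mathbb E\,\phi_s^{\mathcal U}(T)\le\sum_{i\ne t}N^q_{si}\gamma_i\quad\text{for every }s\neq t,\qquad\quad \mathbb E\max_s\phi^{\mathcal U}_s(T)\le\sum_{i\neq t}N^q_{ii}\gamma_i.$$

The proof is in Appendix A. It weights each outcome of the coins by a determinant, so that frozen coins give exactly the same expected visits as fresh ones. The weighted distribution is then dominated by independent sampling.

For a nearly uniform policy, the theorem says that constraining nodes at random does no more harm than raising the temperature.

**Corollary 2.** *Let $0<\rho\le1$. Suppose that the optimal standard RSP policy at temperature $T'>0$ has spread at most $\rho/2$ on every node. If each node is left unconstrained independently with probability $\rho$, then $\mathbb E\,\phi_s^{\mathcal U}(\rho T'/7)\le\phi_s^{\mathcal V}(T')$.*

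*Proof.* Apply Theorem 1 to that policy with $\eta=\rho/2$. All ratios $y=q_{ij}/p_{ij}$ are at most $\sqrt e$, and $y\log y-y+1\ge (y-1)^2/(2\max\{1,y\})$. Hence $\chi^2\le2\sqrt e\,\mathrm{KL}$. Since $4\sqrt e<7$, the claim follows. ∎

## 4 Choosing $k$ unconstrained nodes on an undirected graph

### 4.1 The worst-case free energy

Define

$$F(n,m,k,T)=\max_{G,\,t}\ \min_{|\mathcal U|\le k}\ \max_s\ \phi_s^{\mathcal U}(T),$$

where $G$ ranges over the connected simple graphs with $n$ nodes and at most $m$ edges.

**Theorem 3.** *For all $n\ge3$, $\ n-1\le m\le n^2$, $\ 1\le k\le n$ and $T\ge0$,*

$$F(n,m,k,T)\asymp\min\Big\{\,mn,\ \ \frac{n^3}{k^2}+n\Big(\frac{nT}{k}\Big)^{2/3},\ \ \frac{mn}{k}+n\Big(\frac{mT}{k}\Big)^{1/2}\Big\}.\tag{3}$$

*The lower bound holds even if $\mathcal U$ may depend on the source $s$.*

At zero temperature, this reads $F\asymp\min\{n^3/k^2,\ mn/k\}$. For example, $\sqrt n$ signposts bring the hitting time of a given goal down to $O(n^2)$ on every graph, and no smaller order of signposts does.

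With no restriction on the number of edges, the order $n^3/k^2$ persists up to temperature $(n/k)^2$. Beyond it, $k$ and $T$ matter only through the ratio $nT/k$.

It is convenient to introduce

$$\ell=\frac nk,\qquad A(L)=L\min\{m,nL\},\qquad B(L)=\frac{n\ell T}{L},\qquad \Psi=\min\Big\{mn,\ \inf_{L\ge\ell}\big(A(L)+B(L)\big)\Big\}.$$

Over $L\ge\ell$, the infimum of $nL^2+B(L)$ is of order $n\ell^2+n(\ell T)^{2/3}$, and that of $mL+B(L)$ is of order $m\ell+\sqrt{mn\ell T}$. Thus (3) states that $F\asymp\Psi$.

### 4.2 A fast policy with small total spread

To use Theorem 1, we need a policy that is fast and has a small total spread. Fix $L\ge1$, put $\kappa=1/L^2$, and solve

$$z_t=1,\qquad (d_i+\kappa)z_i=\sum_{j\sim i}z_j\quad(i\ne t).\tag{4}$$

Then set

$$q_{ij}=\frac{z_j}{(d_i+\kappa)z_i}\qquad (j\sim i).\tag{5}$$

This is the standard RSP policy, at temperature $1$, for the auxiliary costs $c_{ij}=\log(1+\kappa/d_i)$. With these costs, the total spread is controlled by the number of nodes, whatever the number of edges.

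**Proposition 4.** *The policy (5) satisfies*

$$\sum_{i\neq t}N^q_{ii}\le4A(L),\qquad \sum_{i\neq t}N^q_{ii}\,\chi^2(q_i\|p_i)\le\frac{4n}L,\qquad\sum_{i\neq t}h_i\le\frac{3n}L.$$

The proof is in Appendix B.

### 4.3 The complete procedure

> **Algorithm 1** (choosing the unconstrained nodes).
>
> *Input:* $G$, $t$, $k$, $T$.
>
> 1. Let $L_0\ge n/k$ minimize $A+B$, and put $L=24L_0$.
> 2. Solve the linear system (4) with $\kappa=1/L^2$.
> 3. For each $i\ne t$, compute $h_i=\log\big(\max_{j\sim i}z_j/\min_{j\sim i}z_j\big)$.
> 4. Put each $i\ne t$ in $\mathcal U$ independently, with probability $\min\{1,\ k/(8n)+h_i\}$.
>
> *Output:* $\mathcal U$.

*Proof of the upper bound in Theorem 3.* By Proposition 4, $\mathbb E|\mathcal U|\le k/8+3n/L\le k/4$. Theorem 1 with $\eta=k/(8n)$ gives

$$\mathbb E\max_s\phi_s^{\mathcal U}(T)\le4A(L)+32B(L)\lesssim A(L_0)+B(L_0).$$

By Markov's inequality, with probability at least $1/2$, we have both $|\mathcal U|\le k$ and $\max_s\phi^{\mathcal U}_s(T)\lesssim A(L_0)+B(L_0)$. Moreover, $\phi_s^{\mathcal U}\le\phi_s^\emptyset\le2mn$ for every $\mathcal U$ [2]. Hence $F\lesssim\Psi$. ∎

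### 4.4 Graphs attaining the bound

The extremal graphs are paths carrying a heavy cluster every $L$ steps. Each cluster costs either a long delay or a large amount of entropy. The entropic price grows as the unconstrained nodes near the cluster become fewer.

**Proposition 5.** *Let $L$ be an integer with $1\le L\le(n-1)/2$. There are a graph with $n$ nodes and at most $m$ edges, a source $s$ and a goal $t$ such that every $\mathcal U$ with $|\mathcal U|\le k$ satisfies*

$$\phi_s^{\mathcal U}(T)\gtrsim\min\{A(L),B(L)\}.$$

*If $L<\ell/32$, then in fact $\phi_s^{\mathcal U}(T)\gtrsim A(L)$.*

The proof is in Appendix C.

*Proof of the lower bound in Theorem 3.* For real $L\in[1,n]$, apply Proposition 5 to $\max\{1,\lfloor L/3\rfloor\}$. This gives $F\gtrsim\min\{A(L),B(L)\}$.

We also have $F\gtrsim A(\ell)$. If $\ell\ge64$, use the second assertion of Proposition 5 with $\lfloor\ell/64\rfloor$. Otherwise $A(\ell)\lesssim n$, and a path has free energy at least $n-1$.

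There are now three cases.

- If $B(\ell)\le A(\ell)$, then $\Psi\le2A(\ell)\lesssim F$.
- If $B(n)\ge A(n)$, then $\Psi\le mn=A(n)\lesssim F$.
- Otherwise $A(L)=B(L)$ for some $L\in[\ell,n]$, and $\Psi\le2A(L)\lesssim F$. ∎

## 5 One set of unconstrained nodes for all goals

When free energies are used as distances between nodes, the set $\mathcal U$ is part of the network. The policy may change with the goal, but $\mathcal U$ may not. At zero temperature, the corresponding worst case over connected simple graphs with $n$ nodes is

$$F_{\mathrm{all}}(n,k)=\max_G\ \min_{|\mathcal U|\le k}\ \max_{s,t}\ \phi_s^{\mathcal U}(0).$$

**Theorem 6.** *Let $n\ge3$ and $1\le k\le n$. Every connected simple graph with $n$ nodes and $m$ edges has a set $\mathcal U$ of at most $k$ nodes such that $\phi^{\mathcal U}_s(0)\le84\,mn/k$ for all sources and goals. Moreover,*

$$\min\Big\{\frac{n^3}k,\ \frac{n^4}{k^3}\Big\}\ \lesssim\ F_{\mathrm{all}}(n,k)\ \lesssim\ \frac{n^3}{k}.$$

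*In particular, $F_{\mathrm{all}}(n,k)\asymp n^3/k$ for $k\le\sqrt n$.*

The proof is in Appendix D. Comparing with Theorem 3, the bound $mn/k$ can be achieved without knowing the goal, but the bound $n^3/k^2$ cannot. The ratio between the two worst cases is at least of order $\min\{k,n/k\}$.

## 6 Conclusion

This work considered the set of unconstrained nodes of the constrained RSP as something to be designed. For a known goal, the worst-case value of $k$ nodes is determined up to constants, for every edge density and every temperature. The upper bound rests on a sampling theorem that needs neither symmetry nor unit costs.

For a set serving all goals, the answer is complete only at zero temperature and for $k\le\sqrt n$. For larger $k$, we do not know whether the lower bound $n^4/k^3$ is the correct order. The leading constants in Theorem 3 also remain open.

---

# Appendix: Proofs of the main results

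## A Proof of the sampling theorem

**Splitting the policy.** Let $a_i\le 1\le b_i$ be the minimum and maximum of $q_{ij}/p_{ij}$ over the successors $j$ of $i$. Define

$$\eta_i=1-(1-\eta)a_i\in[\eta,1],\qquad r_i=\frac{q_i-(1-\eta_i)p_i}{\eta_i}.$$

The entries of $r_i$ sum to one, and $r_{ij}\ge\eta a_ip_{ij}/\eta_i>0$ on the edges. Since $r_i-p_i=(q_i-p_i)/\eta_i$,

$$\eta_i\,\mathrm{KL}(r_i\|p_i)\le\eta_i\,\chi^2(r_i\|p_i)\le\chi^2(q_i\|p_i)/\eta.\tag{6}$$

For $S\subseteq\mathcal V\setminus\{t\}$, let $q^S$ use $r_i$ on $S$ and $p_i$ elsewhere. It has the same support as $p$, so it is a policy. Write $\mathbf Q^S$ and $\mathbf N^S$ for its matrices, and

$$\gamma_i^S=c_i(q^S_i)+T\,\mathrm{KL}(q_i^S\|p_i).$$

**A weighted distribution on subsets.** Put

$$w(S)=\prod_{i\in S}\eta_i\prod_{i\notin S\cup\{t\}}(1-\eta_i),\qquad \mu(S)=w(S)\,\frac{\det(\mathbf I-\mathbf Q^S)}{\det(\mathbf I-\mathbf Q)}.$$

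The determinants are positive, because the spectral radii of $\mathbf Q^S$ and $\mathbf Q$ are below one. Under $w$, the rows of $\mathbf I-\mathbf Q^S$ are independent, and their means are the rows of $\mathbf I-\mathbf Q$. By multilinearity of the determinant, $\mu$ is a probability distribution.

By Cramer's rule, $\det(\mathbf I-\mathbf Q^S)N^S_{si}$ is a cofactor that does not involve row $i$ and is multilinear in the other rows. The number $\gamma_i^S$ depends only on whether $i\in S$. Therefore, for all $s,i\neq t$,

$$\mathbb E_\mu\big[N^S_{si}\gamma_i^S\big]=N^q_{si}\ \mathbb E_w\gamma_i^S=N^q_{si}\big[c_i(q_i)+T\eta_i\,\mathrm{KL}(r_i\|p_i)\big]\le N^q_{si}\gamma_i,\tag{7}$$

where the last step is (6).

**Domination by independent sampling.** Fix a node $i$ and the set $S\setminus\{i\}$. Let $e_j$ be the probability that the walk from $j$ reaches $t$ before $i$, with $e_t=1$ and $e_i=0$. These numbers do not depend on row $i$.

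Suppose that node $i$ uses a distribution $x$ with full support. Then the expected number of visits to $i$ starting from $i$ is $1/\sum_jx_je_j$. By Cramer's rule again, the determinant equals $\sum_jx_je_j$ times a positive cofactor that does not depend on $x$. Consequently,

$$\mu\big(i\notin S\ \big|\ S\setminus\{i\}\big)=(1-\eta_i)\frac{\sum_jp_{ij}e_j}{\sum_jq_{ij}e_j}\ge\frac{1-\eta_i}{b_i}=(1-\eta)e^{-h_i}\ge1-\rho_i.$$

Now reveal the nodes one at a time. Given the earlier nodes, the probability that $i\in S$ is an average of these full conditional probabilities of membership, so it is at most $\rho_i$. Using one independent uniform variable per node, we obtain a coupling of $S\sim\mu$ with the independent set $\mathcal U$ in which $S\subseteq\mathcal U$.

In this coupling, $q^S$ is admissible in (1). Hence, for every $s\neq t$,

$$\phi_s^{\mathcal U}(T)\le\sum_iN^S_{si}\gamma_i^S\le\sum_iN_{ii}^S\gamma_i^S.$$

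Taking expectations and using (7) proves both assertions of Theorem 1. ∎

## B Proof of Proposition 4

Consider the walk that, at node $i$, is killed with probability $\kappa/(d_i+\kappa)$ and otherwise moves to a uniform neighbour. Then $z_i$ is its probability of reaching $t$ from $i$, so $0<z_i\le1$.

Let $\mathbf M$ be the Laplacian of $G$ with row and column $t$ deleted, plus $\kappa\mathbf I$. Write $g_{ij}$ for the entries of $\mathbf M^{-1}$, and set $g_{ti}=0$. From (5),

$$\mathbf I-\mathbf Q=\mathrm{Diag}\big((d_i+\kappa)z_i\big)^{-1}\,\mathbf M\,\mathrm{Diag}(z_i),\qquad\text{so that}\qquad N^q_{ii}=(d_i+\kappa)g_{ii}.$$

**The number of visits.** Since $\mathbf M$ is positive definite,

$$\frac1{g_{ii}}=\min\Big\{\sum_{\{u,v\}\text{ edge}}(f_u-f_v)^2+\kappa\sum_vf_v^2\ :\ f_i=1,\ f_t=0\Big\}.$$

First keep only the terms of the star centred at $i$. Since $(1-f_j)^2+\kappa f_j^2\ge\kappa/(1+\kappa)$, we get $1/g_{ii}\ge(d_i+\kappa)\kappa/(1+\kappa)$. Thus $N^q_{ii}\le1+L^2\le2L^2$.

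Next keep only the terms of a simple path from $i$ to $t$. For each of its edges,

$$(f_u-f_v)^2+\tfrac\kappa2(f_u^2+f_v^2)\ge(f_u-f_v)^2+\tfrac\kappa4(f_u+f_v)^2\ge\sqrt\kappa\,|f_u^2-f_v^2|.$$

Summing along the path gives

$$g_{ii}\le L,\tag{8}$$

and so $N_{ii}^q\le2d_iL$. Altogether, $\sum_iN^q_{ii}\le\min\{2nL^2,4mL\}\le4A(L)$.

**The total spread.** For $j\sim i$, put

$$\epsilon_{ij}=\frac{(z_i-z_j)^2}{z_iz_j}=\frac{z_j}{z_i}+\frac{z_i}{z_j}-2.$$

By (4), and because $z_j\le z_t=1$,

$$\sum_i\sum_{j\sim i}\epsilon_{ij}=2\sum_i\sum_{j\sim i}\Big(\frac{z_j}{z_i}-1\Big)=2\kappa(n-1)+2\sum_{j\sim t}(z_j-1)\le\frac{2n}{L^2}.\tag{9}$$

Since $\epsilon_{ij}\ge\log^2(z_j/z_i)$, we have $h_i\le2\big(\sum_{j\sim i}\epsilon_{ij}\big)^{1/2}$. The Cauchy–Schwarz inequality and (9) yield $\sum_ih_i\le2\sqrt2\,n/L\le3n/L$.

**The entropic price.** Fix $i\ne t$. The ratio $g_{ji}/g_{ii}\le1$ is the probability that the killed walk from $j$ reaches $i$ before $t$. Hence

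$$y_j=z_j-z_i\,g_{ji}/g_{ii}$$

is its probability of reaching $t$ without visiting $i$. In particular, $y_j\ge0$ and $y_j\ge z_j-z_i$.

Equation (4) and the identity $\sum_{j\sim i}g_{ji}=(d_i+\kappa)g_{ii}-1$ give $\sum_{j\sim i}y_j=z_i/g_{ii}$. Therefore $z_j-z_i\le z_i/g_{ii}$ for every $j\sim i$. With (8), this gives

$$g_{ii}\,\frac{z_j}{z_i}\le g_{ii}+1\le2L.\tag{10}$$

Finally, $\chi^2(q_i\|p_i)$ is the variance of $z_j$ over a uniform neighbour $j$, divided by the square of its mean $(d_i+\kappa)z_i/d_i$. The variance is at most $d_i^{-1}\sum_{j\sim i}(z_j-z_i)^2$. It follows from (10) that

$$N^q_{ii}\,\chi^2(q_i\|p_i)\le g_{ii}\sum_{j\sim i}\frac{z_j}{z_i}\,\epsilon_{ij}\le2L\sum_{j\sim i}\epsilon_{ij}.$$

Summing over $i$ and using (9) gives $4n/L$. ∎

## C Proof of Proposition 5

### C.1 A criterion for lower bounds

For a function $\psi$ on the nodes, call $x_{ij}=\psi_i-\psi_j$ the **drop** along $(i,j)$.

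**Lemma 7.** *Suppose that every node $i\ne t$ satisfies the following.*

- *If $i\notin\mathcal U$, then $\sum_{j\sim i}x_{ij}\le d_i$.*
- *If $i\in\mathcal U$, then either $x_{ij}\le0$ for all $j\sim i$, or else $T>0$, $\ x_{ij}\le T$ for all $j\sim i$, and $\sum_{j\sim i}(x_{ij}+x_{ij}^2/T)\le d_i$.*

*Then $\phi_s^{\mathcal U}(T)\ge\psi_s-\psi_t$ for every $s$.*

*Proof.* We claim that every admissible $q_i$ satisfies $\sum_jq_{ij}x_{ij}\le1+T\,\mathrm{KL}(q_i\|p_i)$. This is clear if $i\notin\mathcal U$, or if no drop is positive. In the remaining case, use the Gibbs variational inequality, then $\log u\le u-1$, then $e^y\le1+y+y^2$ for $y\le1$:

$$\sum_jq_{ij}x_{ij}-T\,\mathrm{KL}(q_i\|p_i)\le T\log\sum_jp_{ij}e^{x_{ij}/T}\le\sum_jp_{ij}\Big(x_{ij}+\frac{x_{ij}^2}T\Big)\le1.$$

Multiply the claimed inequality by $N^q_{si}$ and sum over $i\neq t$. The left side telescopes to $\psi_s-\psi_t$, and the right side is the objective in (1). ∎

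### C.2 The graph

Let $J=\lfloor(n-1)/(2L)\rfloor$, so that $J\ge(n-1)/(4L)\ge n/(8L)$. Let $\nu$ be the largest integer in $[1,L]$ with $J\nu(\nu-1)/2\le m-n+1$.

Take a path of length $JL$ from $s$ to $t$, and divide it into $J$ consecutive segments of length $L$. Call the first node of each segment its **anchor**. To each anchor join a **cluster** of $L$ new nodes, and turn $\nu$ of them into a clique. Attach the remaining $n-1-2JL$ nodes to $t$ as leaves. The graph has $n-1+J\nu(\nu-1)/2\le m$ edges.

The degrees of the nodes of one cluster sum to $W=L+\nu(\nu-1)$. If $\nu=L$, then $JW\ge nL/8$. If $\nu<L$, the maximality of $\nu$ gives

$$m<J\nu(\nu+1)/2+n-1\le JW+4JL\le5JW.$$

In both cases,

$$JLW\ge A(L)/8.\tag{11}$$

### C.3 The test function

A **block** is a segment, including both its ends, together with its cluster. Let $k'$ be the number of nodes of $\mathcal U$ in a given block, and set

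$$\sigma=W/4\quad\text{if }k'=0,\qquad\sigma=\min\{W/4,\ T/(5k')\}\quad\text{if }k'\ge1.$$

Define the drops in this block as follows.

- A cluster node $v$ lies $2\sigma d_v/W$ above the anchor. Edges inside the clique thus have zero drop.
- The first edge of the segment has drop $\sigma$, in the direction of $t$.
- The drop stays constant along the segment, except that it decreases by $2\sigma^2/T$ at each interior node belonging to $\mathcal U$.

If $\sigma=0$, all drops in the block are zero. The leaves at $t$ have the same value as $t$. These prescriptions define $\psi$ up to a constant.

The total decrease of the drop along a segment is at most $2\sigma/5$, so all its drops lie in $[\sigma/2,\sigma]$. If $k'\ge1$, every drop in the block is at most $2\sigma\le T$ in absolute value. At $T=0$, all drops at nodes of $\mathcal U$ are therefore zero.

We check the sums in Lemma 7 block by block, including the quadratic terms only at nodes of $\mathcal U$.

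- At a cluster node $v$, the only nonzero drop is $2\sigma d_v/W\le d_v/2$. The quadratic term at most doubles it.
- At the anchor, the drops sum to $\sigma-2\sigma=-\sigma$, and their squares sum to at most $5\sigma^2$. If the anchor is in $\mathcal U$, then $5\sigma^2\le\sigma T$. The contribution is thus non-positive.
- At an interior node outside $\mathcal U$, the drops sum to zero. At an interior node of $\mathcal U$, they sum to $-2\sigma^2/T$, and their squares sum to at most $2\sigma^2$.
- At the last node of the segment, the block contributes a single drop $-y$ with $y\geq 0$. If this node is in $\mathcal U$, then $y\le T$, so the contribution is again non-positive.

Lemma 7 therefore applies, and each block contributes at least $\sigma L/2$ to $\psi_s-\psi_t$.

Each node lies in at most two blocks, so at least $J/2$ blocks have $k'\le4k/J$. Using (11),

$$\phi_s^{\mathcal U}(T)\ge\frac{JL}4\min\Big\{\frac W4,\ \frac{TJ}{20k}\Big\}\ge\min\Big\{\frac{A(L)}{128},\ \frac{B(L)}{5120}\Big\}.$$

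If $L<\ell/32$, then $J>4k$ and these blocks have $k'=0$. In that case $\phi_s^{\mathcal U}(T)\ge A(L)/128$. ∎

## D Proof of Theorem 6

### D.1 The upper bound

**Choosing the set.** Let $\ell=n/k$, fix a root $r$, and put $H_1=G$. Suppose that $H_a$ is a connected induced subgraph containing $r$ and at least one other node.

Call a nonempty set $X\subseteq\mathcal V(H_a)\setminus\{r\}$ **removable** if $H_a-X$ is connected. Let $\partial X$ be the set of nodes of $H_a-X$ adjacent to $X$. Call $X$ **thin** if $|\partial X|\le|X|/\ell$.

If a thin removable set exists, let $X_a$ be one that is minimal under inclusion, and add $\partial X_a$ to $\mathcal U$. Otherwise, let $X_a=\mathcal V(H_a)\setminus\{r\}$ and add nothing. Put $H_{a+1}=H_a-X_a$, and stop when only $r$ remains.

This construction has three properties:

1. $|\mathcal U|\le\sum_a|X_a|/\ell\le k$.
2. No removable proper subset of $X_a$ is thin.
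3. A node of $X_a\setminus\mathcal U$ has all its $G$-neighbours in $H_a$.

**A voltage estimate.** Fix $x\in X_a$. Give the edges of $H_a$ unit resistance, ground $H_{a+1}$, and inject a unit current at $x$. The resulting voltage $u$ is maximal at $x$. We claim that

$$u(x)\le21\ell.\tag{12}$$

For $1<\lambda\le u(x)$, let $Y=\{v:u(v)\ge\lambda\}\subseteq X_a$. This set is removable. Indeed, $u$ would be harmonic on a component of $H_a-Y$ disjoint from $H_{a+1}$, with boundary values at least $\lambda$, which contradicts the minimum principle.

The currents on the edges leaving $Y$ are positive and sum to one. Thus $u\ge\lambda-1>0$ on the nonempty set $\partial Y$, and $Y\ne X_a$. By property 2, the size $\omega=|\partial Y|$ satisfies

$$\omega\ge\max\{1,|Y|/\ell\}\ge\frac{|Y|+\ell}{2\ell}.$$

At least $\omega/2$ nodes of $\partial Y$ receive a current of at most $2/\omega$ from $Y$. Their voltage is at least $\lambda-2/\omega$. Lowering $\lambda$ by $2/\omega\le4\ell/(|Y|+\ell)$ therefore multiplies $|Y|+\ell$ by at least $1+1/(4\ell)$.

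Start from $\lambda=u(x)$ and repeat this step until $\lambda\le1$, which must happen because the graph is finite. We obtain

$$u(x)\le1+4\sum_{j\ge0}\Big(1+\frac1{4\ell}\Big)^{-j}=5+16\ell\le21\ell,$$

which is (12).

**Flows to the root.** Start a walker at a node $s$. For $a=1,2,\dots$ in turn, if the walker is in $X_a$, let it perform the simple random walk of $H_a$ until it leaves $X_a$. It ends at $r$. Let $f^s_{ij}$ be the expected number of its steps from $i$ to $j$.

Steps out of $i\in X_a$ occur only during stage $a$. Given that this stage starts at $x\in X_a$, each edge of $H_a$ leaving $i$ is used $u(i)$ times on average; this is the usual identification of the Green function with the voltage. By (12), $0\le f^s_{ij}\le21\ell$. By property 3, $f_{ij}^s$ does not depend on the neighbour $j$ when $i\notin\mathcal U$.

**Flows between arbitrary nodes.** For $s\neq t$, define on each of the $2m$ directed edges

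$$f_{ij}=f^s_{ij}-f^t_{ij}+21\ell\ \in[0,42\ell].$$

This is a unit flow from $s$ to $t$. It is constant on the edges leaving any node outside $\mathcal U$.

Let $\phi=\phi^{\mathcal U}(0)$ be the optimal hitting time of $t$. By (2), we have $\sum_{j\sim i}f_{ij}(\phi_i-\phi_j)\le\sum_{j\sim i}f_{ij}$ for every $i\ne t$. The same holds for $i=t$, because $\phi_t=0\le\phi_j$. Summing over $i$ gives

$$\phi_s=\sum_i\sum_{j\sim i}f_{ij}(\phi_i-\phi_j)\le2m\cdot42\ell=84\,mn/k.$$

### D.2 The lower bound

If $k>n/8$, then $n^4/k^3\lesssim n$ and a path suffices. Assume that $k\le n/8$, and put $w=\lfloor n/(2k+2)\rfloor$. Then $w\ge2$ and $\ell/8\le w\le\min\{\ell,n/4\}$.

Take $k+1$ disjoint paths on $w$ nodes, called **tails**, and a clique on the remaining $n_0\ge n/2$ nodes. Join the first node of each tail to $w$ nodes of the clique, called its **doors**. Since $n_0\ge(k+1)w$, different tails can be given disjoint sets of doors.

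A set $\mathcal U$ of at most $k$ nodes misses some tail together with all its doors. Let $t$ be the last node of that tail. Let $I$ be the set of clique nodes that are neither in $\mathcal U$ nor doors of that tail, so that $|I|\ge n/8$. Put

$$\beta=\frac{n_0-1}{w+k+1}.$$

Define $\psi=\beta$ on $I$, and $\psi=0$ on all other nodes outside the chosen tail. On that tail, let $\psi$ equal $-\beta|I|$ at the first node and drop by $w\beta|I|$ along each edge.

The conditions of Lemma 7 hold at $T=0$:

- A node of $I$ has at most $w+k+1$ neighbours outside $I$, all with value $0$. Its drops sum to at most $n_0-1$, which is at most its degree.
- At the doors of the chosen tail, and at the nodes of that tail other than $t$, the drops sum to zero.
- The remaining nodes, which include all of $\mathcal U$, have no positive drop.

For $s\in I$, we conclude that

$$\phi_s^{\mathcal U}(0)\ge\big(1+w(w-1)\big)\beta|I|\gtrsim\frac{\ell^2n^2}{\ell+k}\gtrsim\min\Big\{\frac{n^3}k,\ \frac{n^4}{k^3}\Big\}.\qquad∎$$

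---

## References

[1] B. Lebichot, G. Guex, I. Kivimäki and M. Saerens. A constrained randomized shortest-paths framework for optimal exploration. arXiv:1807.04551, 2018.

[2] R. Aleliunas, R. Karp, R. Lipton, L. Lovász and C. Rackoff. Random walks, universal traversal sequences, and the complexity of maze problems. *FOCS*, 1979.

[3] G. Brightwell and P. Winkler. Maximum hitting time for random walks on graphs. *Random Structures & Algorithms* 1, 1990.

[4] I. Kivimäki, M. Shimbo and M. Saerens. Developments in the theory of randomized shortest paths with a comparison of graph node distances. *Physica A* 393, 2014.

[5] M. Beliayeu, P. Chmel, B. Narayanan and J. Petr. Slowdown for the geodesic-biased random walk. *Electronic Communications in Probability* 24, 2019.

[6] Y. Azar, A. Broder, A. Karlin, N. Linial and S. Phillips. Biased random walks. *Combinatorica* 16, 1996.

[7] J. Haslegrave, T. Sauerwald and J. Sylvester. Time dependent biased random walks. arXiv:2006.02475.

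[8] B. Bukh and Q. Dubroff. Faster random walks via infrequent steering. arXiv:2605.18712, 2026.

[9] N. Tung and R. Ueltzen. On efficient graph covers and steered random walks. arXiv:2607.25016, 2026.

[10] A. Georgakopoulos, J. Haslegrave, T. Sauerwald and J. Sylvester. The power of two choices for random walks. arXiv:1911.05170.

[11] L. Boczkowski, U. Feige, A. Korman and Y. Rodeh. Navigating in trees with permanently noisy advice. *ACM Transactions on Algorithms* 17, 2021.

[12] S. Kalikow. Generalized random walk in a random environment. *Annals of Probability* 9, 1981.

[13] R. Pemantle and S. Volkov. Markov chains in a field of traps. arXiv:math/9701223.

[14] P. Chebotarev and E. Shamis. The matrix-forest theorem and measuring relations in small social groups. *Automation and Remote Control* 58, 1997.

[15] I. Benjamini and G. Kozma. A resistance bound via an isoperimetric inequality. *Combinatorica* 25, 2005.

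[16] D. Bertsekas and J. Tsitsiklis. An analysis of stochastic shortest path problems. *Mathematics of Operations Research* 16, 1991.
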